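# The Stochastic Allocation Problem Is Convex up to a Margin of Order √log n

Claude

*Autonomous unpublished manuscript*

A resource is divided among $n$ activities, which receive independent, identically distributed demand vectors until some allotment is exceeded. Demands are bounded, and their joint distribution is otherwise arbitrary. It is shown that the level sets of the expected lifetime agree with those of an explicit concave function, up to a margin of $O(\sqrt{\log n})$ maximal demands per activity. The margin depends only on $n$, and its order is best possible. With a reserve of this order, linear programming on simulated demands matches the optimal lifetime at every capacity, with high probability and in time polynomial in $n$ and a bound on the lifetime. No such algorithm exists for a reserve of $(\log n)^{1/2-\varepsilon}$, unless satisfiability has randomized subexponential algorithms.

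---

THE PROBLEM studied here is to divide a fixed capacity among activities with random demands so that the first shortage comes as late as possible. Mendelson, Pliskin and Yechiali [12] posed it for files that share a storage device and for outlets that are replenished together. They proved that allotments proportional to mean demand are optimal as the capacity tends to infinity, and that they need not be optimal at a finite capacity.

Later work has given heuristics [1] and optimal rules under additional structural conditions [14]. The closest result is that of Kordalis and Trevezas [8], who determine the correction to the proportionate rule, which is of the order of the square root of the capacity. Theirs is a limit theorem, with the demand distribution and the number of activities held fixed. It does not say what can be achieved at a given capacity with many correlated activities.

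We answer this question for bounded demands. Measure a reserve in maximal demands per activity. A reserve of order $\sqrt{\log n}$ makes the problem convex and efficiently solvable, for every distribution and every capacity. The order is exact for convexity. Under a standard complexity assumption, the exponent $1/2$ is also exact for computation.

Section 1 states the problem and introduces the concave function. Section 2 compares this function with the multidimensional renewal function and shows that the comparison is sharp. Section 3 derives the algorithm, and Section 4 the computational lower bound. Section 5 gives two applications.

## 1. THE ALLOCATION PROBLEM

The demands $V^1,V^2,\dots$ are independent copies of a random vector $V\in R^n$ with mean $\mu>0$. We assume throughout that $0\le V\le b$ for a known vector $b$. Boundedness is our only addition to the model of [12], and the components of $V$ may depend on each other in any way. Write $|x|=\sum_i x_i$, $B=|b|$ and $S^k=V^1+\dots+V^k$. For an allocation $x\ge0$, let

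$$T(x)=\min\{k: S^k\not\le x\},\qquad U(x)=ET(x).$$

Thus $U-1$ is the renewal function $m$ of [12], and the expected time until failure is $U$ times the mean time between demands. For a capacity $S$, the problem is to attain

$$U^*(S)=\max\{U(x): x\ge0,\ |x|\le S\}.$$

The maximum exists because $U$ is upper semicontinuous. Wald's identity gives $U^*(S)\le(S+B)/|\mu|$.

The sets $\{U\ge t\}$ need not be convex. In the example of [12], the allocations $(4,2)$ and $(2,4)$ both outlast $(3,3)$. We shall compare $U$ with

$$\Psi_t(x)=E\min_i\frac{x_i}{S_i^t+b_i},\qquad t=1,2,\dots. \tag{1}$$

This function is concave, nondecreasing and homogeneous of degree one in $x$. It is a variant of the expected minimum fill rate used as a fairness criterion in rationing [9, 11]. The margin in the comparison will be

$$a=2A+6,\qquad\text{where } A=2\lceil10\sqrt\Lambda\,\rceil,\quad \Lambda=20\log n+52. \tag{2}$$

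No attempt has been made to reduce the constants.

## 2. ANALYSIS OF $U(x)$

For $n=1$, Wald's identity gives $x\le\mu U(x)\le x+b$, and Lorden [10] gives a similar bound for unbounded demands. Our aim is an estimate of this kind in $n$ dimensions. We first bound the fluctuations of $T$ by the gain from one additional unit per activity. We then show that the activity which runs out cannot deviate much from its mean rate. Together these facts allow us to pass between the random time $T$ and a fixed time $t$.

Rescaling the coordinates, we take $b=(1,\dots,1)$ and write $x+j$ for $x+jb$. Fix an integer $t\ge1$. Clearly $T(x+1)\ge T(x)+1$. Also $P(T>r+s)\le P(T>r)P(T>s)$, so that

$$E(T-s)^+\le P(T>s)\,ET. \tag{3}$$

Let $E_k$ and $\operatorname{Var}_k$ denote mean and variance over $V^k$ alone. For a bounded function $f$ of finitely many demands, put $\mathcal E(f)=\sum_kE\operatorname{Var}_kf$. The Efron–Stein inequality [4] states that $\operatorname{Var}f\le\mathcal E(f)$.

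**LEMMA 1.** *Let $\varphi$ be nondecreasing on the integers, with increments at most 1, and constant from $4t$ on. Put $\Delta=E[\varphi(T(x+1))-\varphi(T(x))]$. Then $\mathcal E(\varphi(T(x)))\le8t\Delta$. If $\varphi$ is concave, then also $\mathcal E(\varphi(T(x+1)))\le16t\Delta$.*

*Proof.* Let $T=T(x)$, and let $T^k\ge T$ be the lifetime when $V^k$ is replaced by 0. Put $d_s=\varphi(s+1)-\varphi(s)$ and $F_{ks}=\{T\le s<T^k\}$. This event is empty unless $k\le s$. We have

$$\mathcal E(\varphi(T))\le\sum_kE\Big(\sum_sd_s1_{F_{ks}}\Big)^2 .$$

The square is at most $2\sum_sd_s1_{F_{ks}}[\varphi(T^k)-\varphi(s)]$. It is also at most $2\sum_sd_s1_{F_{ks}}[\varphi(s+1)-\varphi(T)]$.

Let $\tilde T$ refer to the demand sequence with $V^k$ and $V^s$ interchanged. Then

$$F_{ks}=\{S^s-V^k\le x,\ S^s\not\le x\}=\{\tilde T(x)=s\}.$$

Comparison of partial sums gives $T^k\le\tilde T(x+1)$ and, if $x\ge1$, $T\ge\tilde T(x-1)$. The interchange preserves the distribution of the sequence. There are $s$ choices of $k$, and $sd_s\le4t$. Hence the first bound on the square gives the first assertion.

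The second bound gives $\mathcal E(\varphi(T))\le8tE[\varphi(T+1)-\varphi(T(x-1))]$. Since $T(x-1)\le T-1$, for concave $\varphi$ the bracket is at most $2[\varphi(T)-\varphi(T(x-1))]$. Now replace $x$ by $x+1$. ∎

Write $X=S^t$, and define

$$\kappa_i=\frac1{X_i+1},\qquad \delta_i=\kappa_i(X_i-t\mu_i)^+,\qquad \ell_i=\delta_i^2/\kappa_i,\qquad \ell=\max_i\ell_i .$$

The next proof uses the Lyapunov function argument of Bakry, Barthe, Cattiaux and Guillin [3].

**LEMMA 2.** *We have $E\ell\le\Lambda$, and $E[\ell(f-Ef)^2]\le\Lambda\,\mathcal E(f)$ for every bounded function $f$ of finitely many demands.*

*Proof.* Let $\mathcal L\Phi=\sum_{k\le t}(E_k\Phi-\Phi)$. For positive $\Phi$, the Cauchy–Schwarz inequality gives $(E_kf)^2\le E_k(f^2/\Phi)\,E_k\Phi$. Hence

$$E[f^2(-\mathcal L\Phi/\Phi)]\le\mathcal E(f). \tag{4}$$

Fix $i$, and put $c=t\mu_i$, $q=\max(X_i,c)+1$ and $g(r)=((r-c)^+)^2/(r+1)$. Then

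$$g(X_i)=\ell_i=q\delta_i^2,\qquad g'(X_i)=2\delta_i-\delta_i^2,\qquad 0\le g'\le1 .$$

For $r\ge0$ with $|r-X_i|\le1$ we have $0\le g''(r)\le4/q$, and therefore $g'(r)\le2\delta_i+4/q$.

Resampling $V^k$ changes $X_i$ by some $h_k\in[-1,1]$. Here $\sum_kE_kh_k=c-X_i$ and $\sum_kE_kh_k^2\le c+X_i\le2q$. For $\Phi_i=e^{\theta\ell_i}$ with $\theta=1/20$, Taylor's formula therefore yields

$$\mathcal L\Phi_i/\Phi_i\le-\theta\ell_i+e^\theta(4\theta+8\theta^2\ell_i+32\theta^2)\le\theta(6-\ell_i/2).$$

Take $\Phi=\sum_i\Phi_i$. The average of the $\ell_i$ with weights $\Phi_i/\Phi$ is at least $\ell-\theta^{-1}\log n$. So (4) gives

$$E[\ell f^2]\le40\,\mathcal E(f)+(20\log n+12)Ef^2.$$

Apply this to $f=1$ and to $f-Ef$. ∎

**LEMMA 3.** *Let $v_0\le v_1\le\dots\le v_A$ be functions of finitely many demands, with values in $[-3,3]$. Put $u_j=Ev_j$ and $w_j=Ev_j^-$. Suppose that $u_0\ge0$ and that, for $j\ge1$,*

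$$\mathcal E(v_j)\le16(u_j-u_{j-1}),\qquad \mathcal E(v_j^-)\le16(w_{j-1}-w_j).$$

*Then every random index $I$ satisfies*

$$E[v_A-\delta_Iv_A^++A\kappa_I]\ge P(v_A=-3).$$

*Proof.* Call the left side $G$ and the right side $\pi$, and put $e=E\kappa_I>0$. Since $0\le\delta_I\le1$, the left side can only decrease if $v_A$ is replaced by $v_j$.

Suppose first that $e\Lambda\le1/4$. Since $\delta_I^2\le\kappa_I\ell$, Lemma 2 and the Cauchy–Schwarz inequality give

$$E\delta_I\le\tfrac12,\qquad E[\delta_I|v_j-u_j|]\le\sqrt{e\Lambda\,\mathcal E(v_j)}.$$

With $y_j=u_j+2Ae$ it follows that

$$G\ge y_j/2-4\sqrt{e\Lambda(y_j-y_{j-1})}.$$

Now $\sum_j(y_j-y_{j-1})/y_j^2\le1/y_0\le1/(2Ae)$. Hence some $j>A/2$ has $y_j-y_{j-1}\le y_j^2/(A^2e)$, and for this $j$ we get $G\ge y_j/4$. On the other hand, $9\pi\le\operatorname{Var}v_i\le16(u_i-u_{i-1})$ for every $i\ge1$. Summing over $i\le j$ gives $\pi\le4u_j/A\le y_j/4$.

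Suppose next that $e\Lambda>1/4$, and put $w=w_A$. Then $G\ge Ae-w\ge100/A-w$ and $\pi\le w/3$. It suffices to show that $w\le70/A$, and we may assume $w>0$.

If $P(v_{A/2}<0)\ge1/2$, then for $j\le A/2$,

$$\operatorname{Var}v_j\ge(E|v_j-u_j|)^2\ge(u_j/2+w)^2.$$

Thus $y_j=u_j+2w$ satisfies $(y_j-y_{j-1})/y_j^2\ge1/64$. Summing gives $A/128\le1/(2w)$, so $w\le64/A$.

Otherwise $\operatorname{Var}v_j^-\ge w_j^2/2$ for $j>A/2$, so that $w_{j-1}\ge w_j+w_j^2/32$. Since $w_j\le3$, this implies $1/w_j-1/w_{j-1}\ge1/35$. Summing gives $w\le70/A$. ∎

We also need three elementary inequalities. The first belongs to the renewal theory of sampling without replacement; compare Neyman [13].

**LEMMA 4.** *Let $c_1,\dots,c_N\in[0,1]$ have sum $Z$. Let $0=Y_0,Y_1,\dots,Y_N$ be their partial sums in a uniformly random order.*

*(a) For $y\ge0$, the expected number of $k$ with $Y_k\le y$ is at most $(N+1)(y+1)/(Z+1)$.*

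*(b) If $Z>0$ and $1\le t\le N$, then $E[1/(Y_t+1)]\le N/(tZ)$.*

*(c) If $Y$ is a sum of independent variables in $[0,1]$ and $c>0$, then $E[Y/(c+Y)]\ge EY\cdot E[1/(c+Y+1)]$.*

*Proof.* (a) The claim is trivial for $y\ge Z$. For $y<Z$, the count equals the number of items whose predecessors sum to at most $y$. Item $j$ falls in a uniformly random one of the $N$ gaps among the others. By induction on $N$, it is counted with probability at most $(y+1)/(Z-c_j+1)$. Finally,

$$\sum_j\frac{Z+1}{Z-c_j+1}\le N+\sum_j\frac{c_j}Z=N+1.$$

(b) Let $Y^{(j)}$ be the sum of a random sample of $t-1$ items other than $j$. It is stochastically smaller than $Y_t$. Hence

$$1\ge P(Y_t>0)=\frac tN\sum_{j:c_j>0}E\frac{c_j}{c_j+Y^{(j)}}\ge\frac{tZ}N\,E\frac1{1+Y_t}.$$

(c) For each summand $\xi$ of $Y$, we have $\xi/(c+Y)\ge\xi/(c+Y-\xi+1)$. Use the independence of $\xi$ and $Y-\xi$, and add. ∎

**THEOREM 1.** *Let $0\le V\le b$, and let $a$ be given by (2). For every $x\ge0$ and every integer $t\ge1$:*

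*(i) if $U(x)\ge t$, then $\Psi_t(x+ab)\ge1$;*

*(ii) if $\Psi_t(x)\ge1$, then $U(x+ab)\ge t$.*

*Proof.* (i) We first show that $E[T(x+1)\wedge4t]\ge t$. This is clear unless $\bar u=E[T(x)\wedge4t]<t$. In that case put $p=P(T(x)>4t)$. By (3), $\bar u\ge t(1-p)$. By Chebyshev's inequality and Lemma 1,

$$9t^2p\le8t\big(E[T(x+1)\wedge4t]-\bar u\big).$$

These two inequalities give the claim.

Consequently the variables $v_j=(T(x+j+1)\wedge4t)/t-1$ satisfy the hypotheses of Lemma 3. The bounds on $\mathcal E$ come from the second part of Lemma 1, with $\varphi(s)=s\wedge4t$ and $\varphi(s)=s\wedge t$.

Let $I$ be the first index minimizing $(x_i+a)\kappa_i$. Put $y=x+A+1$, and let $T'\ge T(y)$ be the first $k$ with $S_I^k>y_I$. Condition on the unordered collection of the first $t$ demands, which determines $X$ and $I$.

If $X_I>y_I$, then $v_A\le T'/t-1\le0$ and $y_I<t$. By Lemma 4(a), the conditional mean of $T'/t$ is at most $(1+1/t)(y_I+1)\kappa_I\le(y_I+3)\kappa_I$.

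If $X_I\le y_I$, then $1-\delta_I\le(t\mu_I+1)\kappa_I$ and $v_A\le3$ give

$$v_A-\delta_Iv_A^+\le\kappa_I[\mu_I(T'-t)+3].$$

By Wald's identity, the conditional mean of $\mu_I(T'-t)$ is at most $y_I+1-X_I$.

In both cases, the conditional mean of $v_A-\delta_Iv_A^+$ is at most $(y_I+5)\kappa_I-1$. Lemma 3 now gives

$$0\le E[(y_I+5+A)\kappa_I]-1=\Psi_t(x+a)-1 .$$

(ii) Suppose that $U(x+a)<t$. The variables

$$v_j=1-(T(x+2A+2-j)\wedge4t)/t$$

satisfy the hypotheses of Lemma 3. The bounds on $\mathcal E$ come from the first part of Lemma 1, with $\varphi(s)=s\wedge4t$ and $\varphi(s)=t\vee(s\wedge4t)$. Put $y=x+A+2$, $T=T(y)$ and $v=1-T/t$. Let $I$ be the first index with $S_I^T>y_I$. We claim that

$$E[1-x_I\kappa_I]\ge E[v-\delta_Iv^++(A+1)\kappa_I]. \tag{5}$$

On $\{T\le t\}$, condition on the first $T$ demands. Then $Y=X_I-S_I^T$ is a sum of independent variables with total mean $vt\mu_I$. Also $1-x_I\kappa_I\ge(Y+A+3)\kappa_I$. By Lemma 4(c), the conditional mean of $Y\kappa_I$ is at least that of

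$$\frac{vt\mu_I}{X_I+2}\ge v\,\frac{\min(t\mu_I,X_I)-1}{X_I+1}\ge v(1-\delta_I)-2\kappa_I .$$

On $\{T>t\}$, condition on $T$, on $V^T$, and on the unordered collection of the first $T-1$ demands. Their order is still uniform, and $S_I^{T-1}>x_I+A+1$. By Lemma 4(b), the conditional mean of $(x_I+A+1)\kappa_I$ is at most $T/t=1-v$. This proves (5).

Finally, $v=v_A-(T-4t)^+/t$. By (3) and $ET<t$, we have $E(T-4t)^+/t\le P(v_A=-3)$. Hence (5) and Lemma 3 give

$$1-\Psi_t(x)\ge E[1-x_I\kappa_I]\ge E\kappa_I>0 .\qquad∎$$

The sets $\{\Psi_t\ge1\}$ are convex. The next theorem shows that no family of convex sets can replace them with a margin of smaller order.

**THEOREM 2.** *There is a constant $c>0$ such that, for all large $n$, there are a distribution on $\{0,1\}^n$, allocations $x,y$ and an integer $t$ with*

$$U(x)=U(y)\ge t>U\big(\tfrac12(x+y)+c\sqrt{\log n}\,\big).$$

*Proof.* Fix a small $\theta>0$. For large $K$, put $\gamma=\theta^4/200$, $J=\lceil K/\gamma\rceil$ and $h=\lceil\theta\sqrt K\rceil$. Each demand chooses one of two groups and one of $J$ labels, uniformly at random. Let $R_g(j)$ be $j$ minus the number of distinct labels among the first $j$ demands of group $g$. Put $L=K-\lceil ER_1(K)\rceil$.

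Each group has one activity for every set of $L$ labels. This activity uses one unit when its group and one of its labels are chosen. We also add one or more activities which use a unit at every demand and are allotted $2K$. Every large $n$ is obtained in this way with $K$ of order $\log n$.

After $j$ demands of group $g$, the largest cumulative demand in that group is $\min(j,L+R_g(j))$, provided that $R_g(j)\le L$. For $j\le2K$, the increments of $ER_g(j)$ are at most $2\gamma$, and the Efron–Stein inequality gives $\operatorname{Var}R_g(j)\le4\gamma K$. By Chebyshev's inequality and the monotonicity of $R_g$, the following both hold with probability at least $1-\theta^2$:

- $|L+R_g(j)-K|\le h$ for both $g$ and all $j$ with $|j-K|\le\sqrt K/\theta$;
- each group receives at most $K+\sqrt K/\theta$ of the first $2K$ demands.

Let $x$ allot $K+h$ to each activity of group 1 and $K-7h$ to each activity of group 2. Let $y$ do the reverse, and put $z=(x+y)/2+h$. Let $\tau_g(j)$ be the index of the $j$th demand of group $g$. On the event above,

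$$T(x)\ge\tau_2(K-7h)\wedge2K,\qquad T(z)\le\tau_1(K)\wedge\tau_2(K).$$

Both lifetimes always lie between $\min_g\tau_g(K-7h)$ and $2K+h+1$. By the Cauchy–Schwarz inequality, the exceptional event therefore affects their means by $O(\theta\sqrt K)$.

Exactly one of $\tau_1(K),\tau_2(K)$ is less than $2K$, and $D=E(2K-\tau_1(K))^+\sim\sqrt{K/\pi}$. Thus

$$U(x)\ge2K-D-O(\theta\sqrt K),\qquad U(z)\le2K-2D+O(\theta\sqrt K),$$

with absolute implied constants. For small $\theta$, an integer separates the two values. ∎

## 3. OPTIMAL ALLOCATION

We return to general $b$. Theorem 1 suggests a rule: find the longest horizon $t$ at which $\Psi_t\ge1$ is affordable, and add a reserve to the maximizer of $\Psi_t$. Let $S^{t,1},\dots,S^{t,Q}$ be simulated copies of $S^t$. Maximizing the sample average $\hat\Psi_t$ at capacity $S_1$ is the linear program

$$\max\ \frac1Q\sum_j\theta_j\quad\text{s.t.}\quad\theta_j(S_i^{t,j}+b_i)\le x_i\ \text{ for all } i,j,\qquad|x|\le S_1,\quad x\ge0. \tag{6}$$

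The linear program of [12] has the same form, with the single scenario $\mu$.

**THEOREM 3.** *Suppose we are given $S$, $b$, an integer $\bar t\ge(S+B)/|\mu|$, a number $\eta>0$, and independent samples of $V$, where $0\le V\le b$. There is an algorithm which, with probability at least $1-\eta$, returns an allocation $x$ with*

$$|x|\le S+(2a+5)B,\qquad U(x)>U^*(S).$$

*It draws polynomially many samples and solves $\bar t$ linear programs of polynomial size, the polynomials being in $n$, $\bar t$ and $\log(1/\eta)$.*

*Proof.* Put $S_1=S+(a+3)B$ and $K=S_1/B\le\bar t+a+2$. Consider the grid of vectors $x\ge0$ with $|x|\le S_1+B$ whose coordinates are multiples of $B/n$. It has at most $(3nK)^n$ points, and on it the minimum in (1) is at most $2K$. Simulate

$$Q=O\big(K^4[n\log(nK)+\log(\bar t/\eta)]\big)$$

sequences of $\bar t$ demands. By Hoeffding's inequality, with probability at least $1-\eta$ we have $|\hat\Psi_t-\Psi_t|\le1/K$ at all grid points and all $t\le\bar t$. Assume that this holds.

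Take the largest $t\le\bar t$ for which (6) has value at least $1+1/K$. Round an optimal solution up to a grid point $\hat x$, and return $x=\hat x+(a+1)b$. This vector satisfies the bound on $|x|$. Since $\Psi_t(\hat x)\ge1$, Theorem 1(ii) gives $U(x)\ge t+1$.

It remains to show that $t\ge t^*=\lfloor U^*(S)\rfloor$. Let $y$ be optimal, with $|y|=S$. By Theorem 1(i), $\Psi_{t^*}(y+ab)\ge1$. Scale $y+ab$ to total $S+(a+2)B$ and round it up to the grid. The result is feasible for (6), and by homogeneity it has $\Psi_{t^*}\ge1+2/K$. Hence it has $\hat\Psi_{t^*}\ge1+1/K$. ∎

## 4. THE RESERVE CANNOT BE MUCH REDUCED

Theorem 2 restricts only methods based on convexity. We now treat arbitrary algorithms. The instances have $V\in\{0,1\}^n$, so that $B=n$, and the algorithm may inspect the program that simulates $V$.

The proof embeds a hard graph problem in the correlations of the demands, and then uses labels, as in Theorem 2, to impose a discrete choice. Symbols other than $n,S,T,U,V$ are local to this section.

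We use the following form of Khot's quasi-random PCP theorem [7]. For every $\delta>0$ there are constants $d\ge2$ and $\alpha>\beta>0$, and a randomized reduction running in time $2^{O(\nu^\delta)}$, which maps a Boolean formula of size $\nu$ to a distribution on the $d$-subsets $Q$ of a set of $N$ points. All points are equally likely to lie in $Q$. With high probability, the following holds:

- if the formula is satisfiable, some half of the points contains $Q$ with probability at least $\alpha$;
- if it is not, every half contains $Q$ with probability at most $\beta$.

Below, $e(W)$ denotes the number of edges spanned by a vertex set $W$.

**LEMMA 5.** *For every $\delta>0$ there are $\gamma>0$ and a randomized reduction, running in time $2^{O(\nu^\delta)}$, from a formula to integers $h,k$ and a graph $G$ of bounded degree. The graph has no isolated vertices and has between $3k/2$ and $3k$ edges. With probability at least $0.9$:*

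*(a) if the formula is satisfiable, some subgraph has $h$ vertices and $k$ edges;*

*(b) if it is not, every subgraph with $h'$ vertices and $k'\le(1+\gamma)k$ edges has $k'-h'\le k-h-\gamma k$.*

*Proof.* Draw $CN$ subsets from Khot's distribution. Delete those containing a point that lies in more than $D$ of them. Take $C$ large, and then $D$ large. Hoeffding's inequality, a union bound over the halves, and Markov's inequality give integers $y\le DN$ and $y'\le y-cN$, with $c>0$ constant, having the following property. In the satisfiable case some half contains at least $y$ of the remaining subsets. In the other case no half contains more than $y'$.

Let $r$ be a large constant, and put $\lambda=(d-1)r$ and $R=2\lambda+1\ge4D$. Replace each point by a clique on $R$ vertices. For each subset, add a vertex joined to $r$ vertices in each of its $d$ cliques. Put $h=RN/2+y$ and $k=\lambda h+ry$. The edge count holds for large $r$. Part (a) follows by taking the cliques of a good half together with $y$ subset vertices.

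For (b), let $W$ have $s_v$ vertices in clique $v$, and put $P=\{v:s_v>R/2\}$. Let $y(P)$ be the number of subsets contained in $P$. Clique $v$ contributes $-s_v(R-s_v)/2\le-D\min(s_v,R-s_v)$ to $e(W)-\lambda|W|$. The subset vertices and their edges contribute at most $ry(P)+D\sum_{v\notin P}s_v$. Moreover,

$$y(P)\le y'+D(|P|-N/2)^+,\qquad R|P|\le|W|+\sum_{v\in P}(R-s_v).$$

Since $r\le R$, these bounds give

$$e(W)-\lambda|W|\le ry'+D(|W|-RN/2)^+ .$$

If $h'\le h+N$ and $r$ is large, it follows that $k'-\lambda h'\le k-\lambda h-rcN/2$. Since $k'-h'=(k'-\lambda h')/\lambda+(1-1/\lambda)k'$, we get $k'-h'\le k-h+\gamma k-cN/(2d)$. If $h'>h+N$, then $k'-h'\le k-h+\gamma k-N$. As $k=O(N)$, a small constant $\gamma$ gives (b). ∎

From now on $k\to\infty$; bounded $k$ can be treated by exhaustive search. Put

$$u=\sqrt{2\log k},\qquad w=\lceil u^2/(200\log u)\rceil .$$

Replace each edge of $G$ by a path with $2w$ edges. The resulting graph $\Gamma$ has $M\le u^2k$ vertices. The subgraph in Lemma 5(a) becomes a set of $q^*=h+(2w-1)k$ vertices.

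Give each vertex and each edge of $G$ its own set of $w$ symbols. For an edge $vv'$, list in a row the symbols of $v$, of the edge, and of $v'$. Do this so that different edges at a vertex put different symbols of that vertex at the end of the row. Associate the $2w+1$ vertices of the path with the successive windows of $w$ consecutive symbols.

Let $j(g,g')$ be the number of symbols in the window of $g$ that are not in the window of $g'$. Then $j=1$ for adjacent vertices of $\Gamma$, and $j\ge2$ for all other pairs. Each window meets $O(w)$ others.

Order all symbols at random and give each a fair random bit. Let $\xi_g$ be the bit of the first symbol in the window of $g$; this is the min-wise sampling of Broder [5]. The correlation of $\xi_g$ and $\xi_{g'}$ is $(w-j)/(w+j)$. Let $(Z_g)$ be a Gaussian vector with standard normal components and the same correlations.

Write $\phi$ for the normal density, $p(s)=P(Z_g>s)$, and $p_j(s)=P(Z_g>s,Z_{g'}>s)$ when $j(g,g')=j$. Differentiation gives

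$$-p_j'(s)=2\phi(s)\,p(s\sqrt{j/w}). \tag{7}$$

Hence $p_j(s)=u^{-100j+o(1)}p(s)$ for $j=1,2$ and $|s-u|\le2$. Define

$$f(q,e)=u-1+\int_{u-1}^{u+1}\big(1-\exp[-qp(s)+ep_1(s)]\big)\,ds .$$

**LEMMA 6.** *Let $W$ be a set of $q\ge k/u^2$ vertices of $\Gamma$.*

*(a) $E\max_WZ_g\le f(q,e(W))+u^{-150}$.*

*(b) If $\sum_Wz_g=0$ and all $z_g\le2u$, then $E\max_W(Z_g+z_g)\ge f(q,e(W))-u^{-150}$.*

*(c) For $0\le e\le e'=O(q)$, we have $f(q,e)-f(q,e')\ge u^{-102}(e'-e)/q$ and*

$$u[f(q,e)-f(q^*,0)]=(1+o(1))\log(q/q^*)+o(1).$$

*Proof.* Note that $qp(u-1)\ge e^{u/2}$ and $Mp(u+1)\le e^{-u/2}$. Fix $s$ with $|s-u|\le1$, and put $H=qp(s)-e(W)p_1(s)\ge qp(s)/2$. We shall show that

$$P(\max_WZ_g\le s)\ge e^{-(1+u^{-190})H},\qquad P(\max_W(Z_g+z_g)\le s)\le e^{-(1-u^{-190})H}. \tag{8}$$

Both right sides are within $2u^{-190}$ of $e^{-H}$, so (a) and (b) follow by integration. The range $s>u+1$ is negligible in (a) by a union bound. The range $s<u-1$ is negligible in (b) by (8) at $s=u-1$ and the Cauchy–Schwarz inequality, since some $z_g$ is nonnegative.

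For the first inequality in (8), order $W$. Let $F_g$ be the event that $Z_g>s$ while no earlier neighbor of $g$ exceeds $s$. The union of these events is $\{\max_WZ_g>s\}$. Two neighbors of a vertex are never adjacent, so Bonferroni's inequality gives

$$\sum_gP(F_g)\le H+O(qp_2(s)).$$

Each $F_g$ has probability at most $k^{-1/2}$ and is independent of all but $O(w)$ of the others. The Lovász local lemma [2], with weights $(1+k^{-1/3})P(F_g)$, gives the inequality.

For the second, put $s_g=s-\min(z_g,1)$ and $F_g=\{Z_g>s_g\}$. Nonnegatively correlated Gaussian variables are associated [15]. So the proof of Janson's inequality [2] applies, and the probability that no $F_g$ occurs is at most

$$\exp\Big(-\sum_gP(F_g)+\sum_{\{g,g'\}}P(F_g\cap F_{g'})\Big).$$

The second sum is over pairs whose windows meet. Conditioning on a common Gaussian factor and using Cauchy–Schwarz, we have $P(F_g\cap F_{g'})\le[p_j(s_g)+p_j(s_{g'})]/2$. The probability is therefore at most $\exp(-\sum_g(p-r_g)(s_g))$, where $r_g=\frac12\sum_{g'}p_{j(g,g')}$ and the sum is over the other vertices of $W$ whose windows meet that of $g$.

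By (7), $|r_g'|\le\eta\phi$ on $[u-2,\infty)$, with $\eta=u^{-99}$. Put $y(z)=p(s-\min(z,1))/p(s)-1$ and $\lambda=\phi(s)/p(s)\sim u$. Then

$$(p-r_g)(s_g)\ge(p-r_g)(s)+p(s)\,[y(z_g)-\eta|y(z_g)|].$$

We claim that $y(z)-\eta|y(z)|\ge\lambda z-O(\eta^2)$ for all $z\le2u$. On $z\le1$, both functions $(1\pm\eta)y(z)-\lambda z$ are convex. They vanish at 0, have slope $\pm\eta\lambda$ there, and have second derivative at least $\lambda^2/3$ for $|z|\le1/(2\lambda)$. So their minima are $-O(\eta^2)$. On $1\le z\le2u$ the claim holds because $y(z)\ge e^{u/2}$.

Sum over $g$. The linear terms cancel, and $\sum_gr_g(s)\le e(W)p_1(s)+qu^{-195}p(s)$. This proves (8).

For (c), the substitution $y=qp(s)$ gives

$$q\,\partial_qf(q,0)=\int_{u-1}^{u+1}qp(s)\,e^{-qp(s)}ds=(1+o(1))/u .$$

Combine this with $p_1(s)=u^{-100+o(1)}p(s)$. We obtain $-\partial_ef\ge u^{-102}/q$ and $f(q,e)=f(q,0)+O(u^{-99})$. Both assertions follow. ∎

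Fix $0<\varepsilon<1/2$, and put $L=\lceil u^{1000/\varepsilon}\rceil$ and $\sigma=\sqrt{L/2}$. Let $U(W,z)$ be the expected lifetime of the auxiliary system in which activity $g\in W$ has demand $\xi_g$ and allotment $L-\sigma z_g$.

**LEMMA 7.** *If $W$ is nonempty and $0\le z_g\le2u$ for all $g\in W$, then*

$$U(W,z)=2L-2\sigma\,[E\max_W(Z_g+z_g)+O(u^{-200})].$$

*Proof.* Let $Y_g^i$ be the cumulative demand of $g$ after $i$ steps. By Hoeffding's inequality, with probability at least $1-L^{-4}$,

$$|Y_g^i-Y_g^{i'}-(i-i')/2|\le Cu\sqrt{|i-i'|}\qquad\text{for all } g \text{ and all } i,i'\le3L .$$

On this event each activity runs out at a time $2L+O(u\sqrt L)$. The lifetime is therefore

$$2L-2\max_W(Y_g^{2L}-L+\sigma z_g)+O(u^{3/2}L^{1/4}).$$

The exceptional event contributes $O(1)$ to the means, since the second moments are $O(L^2)$.

Now apply Lindeberg's method, as in Chatterjee [6]. The function $\theta^{-1}\log\sum_ge^{\theta y_g}$ is within $\theta^{-1}\log M$ of the maximum. Its third derivative in a direction $v$ is $O(\theta^2\|v\|_\infty^3)$. Replace the $2L$ demand vectors, one at a time, by Gaussian vectors with the same first two moments. This changes the expected maximum by $O(u^2/\theta+L\theta^2u^3)$. With $\theta=L^{-1/3}$, the total error is $O(L^{0.4})=O(\sigma u^{-200})$. ∎

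**THEOREM 4.** *Let $0<\varepsilon<1/2$. Suppose that a randomized algorithm is given $S$, an integer $\bar t\ge(S+n)/|\mu|$, and a program that simulates $V\in\{0,1\}^n$. Suppose that it runs in time polynomial in $n$, $\bar t$, and the length and running time of the program. Suppose finally that, with probability at least $2/3$, it returns $x$ with*

$$|x|\le S+n(\log n)^{1/2-\varepsilon},\qquad U(x)\ge U^*(S).$$

*Then, for every $\delta'>0$, satisfiability of formulas of size $\nu$ can be decided in randomized time $2^{O(\nu^{\delta'})}$.*

*Proof.* Put $J=ML^4$. There is one activity $(g,i)$ for every vertex $g$ of $\Gamma$ and every list $i\in\{1,\dots,J\}^L$, so that $n=MJ^L$. A demand consists of a copy of $(\xi_g)$ and an independent uniform label for each $g$. Activity $(g,i)$ uses one unit when $\xi_g=1$ and the label of $g$ occurs in $i$. Set

$$\zeta=q^*/u,\qquad S=J^L(ML-\sigma\zeta).$$

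Rounding $S$ up to an integer affects none of the estimates below. We may take $\bar t=2J(L+1)$. Since $\log n\le Lu^2$, the permitted reserve is at most $\sigma u^{-200}$ per activity.

*A lower bound on the optimum.* Let $W'$ have $q'\ge q^*/2$ vertices. Allot $L-\sigma\zeta/q'$ to the activities $(g,i)$ with $g\in W'$, and $L$ to all others. The total is $S$. With probability $1-O(L^{-2})$, no $g$ repeats a label during the first $3L$ demands. In that case no allotment of $L$ is exceeded during those demands. Lemmas 6(a) and 7 give

$$U^*(S)\ge2L-2\sigma\,[f(q',e(W'))+\zeta/q'+2u^{-150}]. \tag{9}$$

*Decoding an allocation.* Let $x$ be a correct output. Draw independent uniform lists $i_g$, and put

$$W=\{g:x_{g,i_g}<L\},\qquad q=|W|,\qquad z_g=(L-x_{g,i_g})/\sigma .$$

For the analysis, take $i_g$ to be the labels of the first $L$ demands with $\xi_g=1$. These lists are uniform, and they are independent of each other and of all the $\xi$'s. Activity $(g,i_g)$ has cumulative demand at least $\min(L,Y_g^r)$ after $r$ steps. Hence $T(x)$ is at most the lifetime of the auxiliary system $(W,z)$.

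By the bound on $|x|$ and Hoeffding's inequality,

$$\sum_Wz_g\ge\zeta-2Mu^{-200} \tag{10}$$

except with probability $e^{-\sqrt M}$. Some allotment is less than $L$, so $ET(x)^2=O(L^2J^2)$, and the exceptional event contributes less than 1 to $U(x)$. When (10) holds, $W$ is nonempty and $U(W,z)\le2L$. It follows that, with probability at least $1/(2L)$, both (10) and $U(W,z)\ge U^*(S)-2$ hold. Consider such a draw.

If some $z_g>2u$, then $U(W,z)\le2L-4\sigma u+2$, which contradicts (9). So all $z_g\le2u$, and (10) gives $q\ge k/u^2$. Apply Lemma 7, and apply Lemma 6(b) to $z$ minus its average. Together with (9) and (10), these yield

$$f(q,e(W))+\zeta/q\le f(q',e(W'))+\zeta/q'+5u^{-150} \tag{11}$$

for every $W'$ with $q'\ge q^*/2$ vertices. Take $q'=q^*$ and put $\theta=q/q^*$. By Lemma 6(c),

$$(1+o(1))\log\theta+1/\theta-1\le o(1).$$

Therefore $q=(1+o(1))q^*$.

*Deciding the formula.* Suppose that the formula is satisfiable. The subdivided subgraph of Lemma 5(a) has $q^*$ vertices, and its number of edges exceeds $q^*$ by $k-h$. Add or remove consecutive interior vertices on $o(k)$ paths to obtain a set $W'$ of exactly $q$ vertices. Then $e(W')-q\ge k-h-o(k)$. By (11) and Lemma 6(c),

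$$e(W)\ge e(W')-5qu^{-48}\ge q+k-h-o(k).$$

Form the subgraph of $G$ consisting of the $h'$ original vertices in $W$ and the $k'$ edges whose entire paths lie in $W$. Any other path has no more edges inside $W$ than it has interior vertices in $W$. Hence

$$k'-h'\ge e(W)-q\ge k-h-o(k),\qquad k'\le q/(2w-1)=(1+o(1))k .$$

By Lemma 5(b), no such subgraph exists when the formula is unsatisfiable.

We therefore run the algorithm, decode its output $L^2$ times, and accept if some decoded subgraph violates the inequality in Lemma 5(b). A satisfiable formula is accepted with probability at least $0.6-o(1)$, and an unsatisfiable one with probability at most $0.1$. The time used is $n^{O(1)}=\exp(u^{O(1/\varepsilon)})$, and $u^2=O(\nu^\delta)$. Choose $\delta$ small in terms of $\varepsilon$ and $\delta'$. ∎

Theorems 3 and 4 determine the exponent of the reserve. They leave open whether an efficient algorithm can save a factor $(\log n)^{o(1)}$.

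## 5. APPLICATIONS

Consider the jointly replenished outlets of [12], with demands bounded by $b$. Let $S^*(t)$ be the least total stock that gives an expected cycle of at least $t$ demands, where $t\ge1$ is an integer. Put $\psi_t=\max\{\Psi_t(p):p\ge0,\ |p|=1\}$. Theorem 1 and homogeneity give

$$|S^*(t)-1/\psi_t|\le aB .$$

If $p$ attains $\psi_t$, then the stock vector $p/\psi_t+ab$ achieves the required cycle. Thus one concave program supplies both the order-up-to quantity and its division among the outlets. The error bound does not depend on $t$ or on the correlations.

Theorem 1 compares allocations coordinate by coordinate, so it also applies when files are spread over several devices or are subject to several budgets. Let $\mathcal D$ be any nonempty compact convex set of feasible allocations. Take the largest $t$ for which some $x\in\mathcal D$ has $\Psi_t(x+ab)\ge1$. For each $t$ this is a convex feasibility problem. The argument of Theorem 3 shows that $x+(2a+1)b$ has a longer expected lifetime than every allocation in $\mathcal D$.

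## REFERENCES

1. S. AGNIHOTHRI, U. S. KARMARKAR AND P. KUBAT, "Stochastic Allocation Rules," *Opns. Res.* **30,** 545–555 (1982).
2. N. ALON AND J. H. SPENCER, *The Probabilistic Method,* 4th ed., Chapters 5 and 8, John Wiley & Sons, Hoboken, N.J., 2016.
3. D. BAKRY, F. BARTHE, P. CATTIAUX AND A. GUILLIN, "A Simple Proof of the Poincaré Inequality for a Large Class of Probability Measures," *Electron. Comm. Prob.* **13,** 60–66 (2008).
4. S. BOUCHERON, G. LUGOSI AND P. MASSART, *Concentration Inequalities,* Oxford University Press, Oxford, 2013.
5. A. Z. BRODER, "On the Resemblance and Containment of Documents," in *Compression and Complexity of Sequences,* pp. 21–29, IEEE, 1997.
6. S. CHATTERJEE, "A Simple Invariance Theorem," arXiv:math/0508213 (2005).
7. S. KHOT, "Ruling Out PTAS for Graph Min-Bisection, Dense k-Subgraph, and Bipartite Clique," *SIAM J. Comput.* **36,** 1025–1071 (2006).
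8. L. KORDALIS AND S. TREVEZAS, "Multi-time Markov Renewal Chains and Stratified Renewal Theorems," arXiv:2607.07283 (2026).
9. R. W. LIEN, S. M. R. IRAVANI AND K. R. SMILOWITZ, "Sequential Resource Allocation for Nonprofit Operations," *Opns. Res.* **62,** 301–317 (2014).
10. G. LORDEN, "On Excess over the Boundary," *Ann. Math. Stat.* **41,** 520–527 (1970).
11. V. MANSHADI, R. NIAZADEH AND S. RODILITZ, "Fair Dynamic Rationing," arXiv:2102.01240 (2021).
12. H. MENDELSON, J. S. PLISKIN AND U. YECHIALI, "A Stochastic Allocation Problem," *Opns. Res.* **28,** 687–693 (1980).
13. A. NEYMAN, "Renewal Theory for Sampling without Replacement," *Ann. Prob.* **10,** 464–481 (1982).
14. A. NINH AND Z.-J. M. SHEN, "Stochastic Resource Allocation Problems: Minmax and Maxmin Solutions," *Manufacturing & Service Opns. Mgmt.* **26,** 2322–2335 (2024).
15. L. D. PITT, "Positively Correlated Normal Variables Are Associated," *Ann. Prob.* **10,** 496–499 (1982).
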